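# A short proof of the cost complexity of multilevel Stein variational gradient descent for Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Stein variational gradient descent approximates a posterior by passing through surrogate posteriors of increasing cost and accuracy. Alsup, Hartland, Peherstorfer, and Petra bounded its cost for a general convergence rate of the single-level method. This work gives a short, self-contained proof of their bound, with the stated constants. One inequality, obtained by reflecting one forward model about another, controls both the error at the finest level and the effect of changing levels. The same proof shows that faster-decreasing tolerances halve the exponent of the bound.

## 1 Introduction

In a Bayesian inverse problem, evaluating the posterior density typically requires solving a differential equation. Discretizing the equation at several resolutions gives a hierarchy of surrogate posteriors. A multilevel method does most of its work on the cheap members of this hierarchy.

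Stein variational gradient descent (SVGD) [7] transports a distribution toward a target and, in the mean-field limit, decreases the Kullback–Leibler (KL) divergence [6]. Its multilevel version (MLSVGD), due to Alsup, Venturi, and Peherstorfer [2], runs SVGD on one surrogate after another and starts each run where the previous one ended. Weissmann, Wilson, and Zech [9] analyze a related scheme for optimization and Langevin sampling. The multilevel SVGD of Weissmann and Zech [10] is a different method, based on a telescoping sum of particle systems.

Alsup, Hartland, Peherstorfer, and Petra [1] extended the analysis of [2] to general convergence rates. Their main result [1, Proposition 5] concerns forward models with cost $O(s^{\gamma\ell})$ and error $O(s^{-\alpha\ell})$ at level $\ell$. It states that MLSVGD reaches Hellinger accuracy $\epsilon$ at cost $O(\epsilon^{-2\gamma/\alpha})$. The proofs in [1, 2] split the divergence at the start of a level into three terms: the error left by the previous level, the divergence between two surrogates, and a signed remainder. Two lemmas of [2], of a type going back to Marzouk and Xiu [8], bound divergences between posteriors. A separate calculation bounds the remainder.

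In this work, a single inequality (Lemma 2) replaces the splitting, both lemmas, and the remainder estimate. Its proof uses the parallelogram law, the nonnegativity of the KL divergence, and a bound on the Hessian of a Gaussian. The final summation over levels is the one in [1, 2].

The inequality is quadratic in the model error, so it also gives the cost $O(\epsilon^{-\gamma/\alpha})$ for suitable tolerances. Quadratic rates for the divergence between two posteriors are known from Birolleau, Poëtte, and Lucor [4] and Yan and Zhang [11]. The corresponding cost exponent appears in [9, Proposition 5.2] for an interacting Langevin sampler with strongly log-concave targets. Lemma 2 has the shape of the weak triangle inequality for Rényi divergences; see [3, Lemma 2.7] and Remark 1. Combining nonnegativity with an upper bound on second derivatives is the classical idea behind Glaeser's inequality [5].

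Section 2 fixes the setting and the assumptions. Section 3 proves the cost bounds, with the main result in Proposition 2. Section 4 contains concluding remarks.

## 2 Preliminaries

This section recalls the setting of [1].

### 2.1 Bayesian inverse problems

Let $\pi_0$ be a prior density on $\Theta\subset\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\pi_0)$. All integrals are over $\Theta$. For a measurable map $u:\Theta\to\mathbb R^q$, set

$$
\pi_u=\frac{\phi(u)\,\pi_0}{Z_u},\qquad Z_u=\int\phi(u)\,\pi_0\in(0,1],\qquad \phi(x)=e^{-|x|^2/2}.
$$

Consider data $\mathbf y\in\mathbb R^q$ with Gaussian noise of covariance $\Gamma$, a forward model $G:\Theta\to\mathbb R^q$, and approximations $G^{(\ell)}$ for $\ell\ge1$. The posterior and its surrogates are $\pi=\pi_{u_\infty}$ and $\pi^{(\ell)}=\pi_{u_\ell}$, where

$$
u_\infty=\Gamma^{-1/2}(G-\mathbf y),\qquad u_\ell=\Gamma^{-1/2}(G^{(\ell)}-\mathbf y).
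$$

Accuracy is measured in the Hellinger metric, defined by $\mathrm d_{\rm Hell}(\mu,\nu)^2=1-\int\sqrt{\mu\nu}$. The inequality $\log x\le x-1$ at $x=\sqrt{\nu/\mu}$ gives

$$
2\,\mathrm d_{\rm Hell}(\mu,\nu)^2\le \mathrm{KL}(\mu\,\|\,\nu)=\int\mu\log\frac{\mu}{\nu}.\tag{1}
$$

### 2.2 Stein variational gradient descent

Mean-field SVGD with kernel $K$ and target $\pi^{(\ell)}$ is the evolution

$$
\partial_t\nu_t=-\nabla\cdot\Big(\nu_t\,\mathbb E_{\mathbf z\sim\nu_t}\big[K(\mathbf z,\cdot)\nabla\log\pi^{(\ell)}(\mathbf z)+\nabla_1K(\mathbf z,\cdot)\big]\Big).\tag{2}
$$

It enters the analysis only through the next two assumptions, which are Assumptions 1 and 5 of [1].

**Assumption 1.** Running (2) at level $\ell\ge 1$ costs $c_\ell\le c_0s^{\gamma\ell}$ per unit time, where $c_0,\gamma>0$ and $s>1$.

**Assumption 2.** For every level and every initial density, the solution of (2) satisfies

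$$
\mathrm{KL}(\nu_t\,\|\,\pi^{(\ell)})\le r(t)\,\mathrm{KL}(\nu_0\,\|\,\pi^{(\ell)}),
$$

where $r:[0,\infty)\to[0,1]$ is a fixed decreasing function with $r(0)=1$ and $r(t)\to0$ as $t\to\infty$.

As in [1], we put $r^{-1}(x)=\min\{t\ge0:r(t)\le x\}$. This is positive for $0<x<1$.

### 2.3 Multilevel Stein variational gradient descent

Fix an initial density $\mu_0$ and tolerances $\epsilon_\ell=\epsilon_0s^{-\alpha\ell/2}$ with $\epsilon_0,\alpha>0$. At level $\ell\ge1$, MLSVGD starts (2) from $\mu_{\ell-1}$. It stops at the first time $T_\ell$ at which the current density, denoted $\mu_\ell$, satisfies

$$
\mathrm{KL}(\mu_\ell\,\|\,\pi^{(\ell)})\le\epsilon_\ell^2/2.\tag{3}
$$

Given an accuracy $\epsilon\in(0,\epsilon_0)$, let $L$ be the first level with $\epsilon_L\le\epsilon$. This is the level chosen in [1], and $\epsilon<\epsilon_0$ says exactly that $L\ge1$. The output and its cost are

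$$
\mu^{\rm ML}=\mu_L,\qquad c_{\rm ML}(\epsilon)=\sum_{\ell=1}^Lc_\ell T_\ell .
$$

The times $T_\ell$ do not depend on $\epsilon$.

## 3 A simpler analysis of MLSVGD

We first reduce the cost bound to two estimates and then derive both from one inequality.

### 3.1 Cost bound for MLSVGD

This subsection condenses the summation argument of [1, 2]. It holds for arbitrary target densities $\pi^{(\ell)}$ and $\pi$.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Suppose that, for some $A>1$,*

$$
\mathrm{KL}(\pi^{(L)}\,\|\,\pi)\le\epsilon_L^2/2,\tag{4}
$$

$$
\mathrm{KL}(\mu_{\ell-1}\,\|\,\pi^{(\ell)})\le A\,\epsilon_\ell^2/2,\qquad 1\le\ell\le L.\tag{5}
$$

*Then $\mathrm d_{\rm Hell}(\mu^{\rm ML},\pi)\le\epsilon$ and*

$$
c_{\rm ML}(\epsilon)\le\frac{c_0s^{2\gamma}}{s^\gamma-1}\;r^{-1}(1/A)\,\Big(\frac{\epsilon_0}{\epsilon}\Big)^{2\gamma/\alpha}.\tag{6}
$$

*If (5) holds only for $\ell\ge2$ and $T_1<\infty$, the conclusions hold with the right side of (6) multiplied by $\kappa=\max\{1,\,T_1/r^{-1}(1/A)\}$.*

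*Proof.* By (1), (3), and (4), both $\mu_L$ and $\pi$ lie within Hellinger distance $\epsilon/2$ of $\pi^{(L)}$. Assumption 2 gives $T_\ell\le r^{-1}(1/A)$ at every level where (5) holds. Finally, $\epsilon_{L-1}>\epsilon$ implies

$$
\sum_{\ell=1}^Lc_\ell\le\frac{c_0s^{2\gamma}}{s^\gamma-1}\,s^{\gamma(L-1)}\le\frac{c_0s^{2\gamma}}{s^\gamma-1}\Big(\frac{\epsilon_0}{\epsilon}\Big)^{2\gamma/\alpha}.\qquad\square
$$

The abstract bound [1, Proposition 4] assumes estimates that add up to (5). We include it for completeness and do not use it later. Its hypotheses at $\ell=1$ involve a density $\pi^{(0)}$ that [1] leaves undefined. We allow any density satisfying (3) at $\ell=0$, as the proof in [1] requires; one example is $\pi^{(0)}=\mu_0$.

**Proposition 1** ([1, Proposition 4]). *Let Assumptions 1 and 2 hold, let $k_1,k_2,k_3>0$, and set $\epsilon_0^2=2k_1$. Suppose that, for $\ell\ge1$,*

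$$
\mathrm{KL}(\pi^{(\ell)}\,\|\,\pi)\le k_1s^{-\alpha\ell},\qquad \mathrm{KL}(\pi^{(\ell-1)}\,\|\,\pi^{(\ell)})\le k_2s^{-\alpha\ell},
$$

$$
R_\ell:=\int(\mu_{\ell-1}-\pi^{(\ell-1)})\log\frac{\pi^{(\ell-1)}}{\pi^{(\ell)}}\le k_3s^{-\alpha\ell}.
$$

*Then $\mathrm d_{\rm Hell}(\mu^{\rm ML},\pi)\le\epsilon$, and (6) holds with $A=s^\alpha+(k_2+k_3)/k_1$.*

*Proof.* The first hypothesis gives (4). The left side of (5) equals

$$
\mathrm{KL}(\mu_{\ell-1}\,\|\,\pi^{(\ell-1)})+\mathrm{KL}(\pi^{(\ell-1)}\,\|\,\pi^{(\ell)})+R_\ell\le(k_1s^\alpha+k_2+k_3)s^{-\alpha\ell}=A\epsilon_\ell^2/2.\qquad\square
$$

### 3.2 Cost complexity for Bayesian inverse problems

The main task is to obtain (4) and (5) from the accuracy of the forward models, which is specified by Assumption 6 of [1].

**Assumption 3.** There is $b_0>0$ such that $\|G-G^{(\ell)}\|\le b_0s^{-\alpha\ell}$ for all $\ell\ge1$.

The following inequality yields both estimates.

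**Lemma 2.** *For every probability density $\mu$ and all measurable $u,v:\Theta\to\mathbb R^q$,*

$$
\mathrm{KL}(\mu\,\|\,\pi_v)\le2\,\mathrm{KL}(\mu\,\|\,\pi_u)+\int|v-u|^2\mu+\frac{\|v-u\|^2}{2Z_u}.\tag{7}
$$

*Proof.* We may assume that the right side is finite. Write $v=u+h$ and let $w=u-h$ be the reflection of $v$ about $u$. The parallelogram law $|v|^2+|w|^2=2|u|^2+2|h|^2$ gives, $\mu$-almost everywhere,

$$
\log\frac{\mu}{\pi_v}+\log\frac{\mu}{\pi_w}=2\log\frac{\mu}{\pi_u}+|h|^2+\log\frac{Z_vZ_w}{Z_u^2}.
$$

Each term has a $\mu$-integrable negative part. Integrate against $\mu$ and discard $\mathrm{KL}(\mu\,\|\,\pi_w)\ge0$.

It remains to bound the last term. The Hessian $(xx^\top-I)\phi(x)$ of $\phi$ has largest eigenvalue $(|x|^2-1)e^{-|x|^2/2}\le2e^{-3/2}<\tfrac12$. Taylor's theorem therefore gives $\phi(v)+\phi(w)-2\phi(u)\le|h|^2/2$. Applying $\log x\le x-1$ to $Z_v/Z_u$ and $Z_w/Z_u$, we obtain

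$$
\log\frac{Z_vZ_w}{Z_u^2}\le\frac{Z_v+Z_w-2Z_u}{Z_u}\le\frac{\|h\|^2}{2Z_u}.\qquad\square
$$

**Remark 1.** Reflecting the log-density instead of the forward model gives the known weak triangle inequality

$$
\mathrm{KL}(\mu\,\|\,\pi_v)\le2\,\mathrm{KL}(\mu\,\|\,\pi_u)+\log\int\pi_u^2/\pi_v .
$$

Its last term can be infinite for arbitrarily small $\|v-u\|$. In Lemma 2 the reflected density is itself a posterior, with likelihood at most one, so no exponential moments are needed.

To state the main result, fix positive constants

$$
b_1\ge\sup_{\ell\ge1}\|\Gamma^{-1}(G-G^{(\ell)})\|,\qquad b_2\ge\sup_{\ell\ge1}1/Z_{u_\ell}.\tag{8}
$$

Both suprema are finite under Assumption 3. For the second, $\phi$ is Lipschitz, so $Z_{u_\ell}\to Z_{u_\infty}>0$.

**Proposition 2** ([1, Proposition 5]). *Let Assumptions 1–3 hold and set $\epsilon_0^2=3b_0b_1b_2$. Suppose that MLSVGD produces densities with*

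$$
\mu_\ell\le b_3\pi_0\qquad\text{for all }\ell\ge1,\tag{9}
$$

*and put $A=s^\alpha+(1+s^\alpha)(4+3b_3/b_2)$. Then $\mathrm d_{\rm Hell}(\mu^{\rm ML},\pi)\le\epsilon$ and*

$$
c_{\rm ML}(\epsilon)\le\frac{c_0s^{2\gamma}(3b_0b_1'b_2)^{\gamma/\alpha}}{s^\gamma-1}\;r^{-1}(1/A)\;\epsilon^{-2\gamma/\alpha},\tag{10}
$$

*where $b_1'$ is independent of $\epsilon$. If $\mathrm{KL}(\mu_0\,\|\,\pi^{(1)})\le A\epsilon_1^2/2$, one can take $b_1'=b_1$.*

*Proof.* By the Cauchy–Schwarz inequality,

$$
\|u_\ell-u_\infty\|^2\le\|G-G^{(\ell)}\|\,\|\Gamma^{-1}(G-G^{(\ell)})\|\le b_0b_1s^{-\alpha\ell}=\frac{\epsilon_\ell^2}{3b_2}.\tag{11}
$$

Apply Lemma 2 with $\mu=\pi^{(L)}\le b_2\pi_0$ and $(u,v)=(u_L,u_\infty)$. This gives (4):

$$
\mathrm{KL}(\pi^{(L)}\,\|\,\pi)\le\tfrac32b_2\|u_L-u_\infty\|^2\le\epsilon_L^2/2 .
$$

For $\ell\ge2$, (11) implies $\|u_\ell-u_{\ell-1}\|^2\le2(1+s^\alpha)\epsilon_\ell^2/(3b_2)$. Apply Lemma 2 with $\mu=\mu_{\ell-1}\le b_3\pi_0$ and $(u,v)=(u_{\ell-1},u_\ell)$. Together with (3), this gives (5):

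$$
\begin{aligned}
\mathrm{KL}(\mu_{\ell-1}\,\|\,\pi^{(\ell)})
&\le\epsilon_{\ell-1}^2+\Big(b_3+\frac{b_2}2\Big)\|u_\ell-u_{\ell-1}\|^2\\
&\le\Big[2s^\alpha+(1+s^\alpha)\Big(\frac23+\frac{4b_3}{3b_2}\Big)\Big]\frac{\epsilon_\ell^2}{2}\le A\,\frac{\epsilon_\ell^2}2 .
\end{aligned}
$$

The existence of $\mu_1$ in (9) means that $T_1<\infty$. Lemma 1 now proves the claim with $b_1'=\kappa^{\alpha/\gamma}b_1$, and $\kappa=1$ if (5) also holds at $\ell=1$. $\square$

**Remark 2.** The statement of [1, Proposition 5] is (10) with constants that are only required to be independent of $\epsilon$. Proposition 2 also covers the specific constants in the proof given there. The condition on $b_2$ is the same. The condition on $b_1$ in [1] is

$$
b_1\ge\|\Gamma^{-1}(2\mathbf y-G^{(k)}-G^{(\ell)})\|\qquad\text{for all }k,\ell\ge1.
$$

Taking $k=\ell$ gives $\|\Gamma^{-1}(\mathbf y-G^{(\ell)})\|\le b_1/2$. The same bound holds for $G$ in the limit, and (8) follows. The condition on $\mu_0$ that gives $b_1'=b_1$ is used implicitly in [1], when the recursion over levels is applied at $\ell=1$.

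### 3.3 Cost complexity with faster-decreasing tolerances

Estimate (11) gives up a factor of order $s^{-\alpha\ell}$ to match the tolerances of [1]. Keeping this factor halves the exponent.

**Proposition 3.** *Let Assumptions 1–3 hold, and let $\sigma^2$ be the smallest eigenvalue of $\Gamma$. Run MLSVGD from a density with $\mathrm{KL}(\mu_0\,\|\,\pi^{(1)})<\infty$, using the tolerances $\epsilon_\ell=\sqrt{3b_2}\,(b_0/\sigma)\,s^{-\alpha\ell}$. Suppose that one of the following holds:*

*(a) the densities of this run satisfy (9);*

*(b) $\sup_\Theta|G-G^{(\ell)}|\le b_0s^{-\alpha\ell}$ for all $\ell\ge1$.*

*Then $\mathrm d_{\rm Hell}(\mu^{\rm ML},\pi)\le\epsilon$ and $c_{\rm ML}(\epsilon)=O(\epsilon^{-\gamma/\alpha})$.*

*Proof.* Assumption 2 gives $T_1<\infty$. Replace (11) by

$$
\|u_\ell-u_\infty\|^2\le(b_0/\sigma)^2s^{-2\alpha\ell}=\frac{\epsilon_\ell^2}{3b_2}.
$$

In case (a), the rest of the proof of Proposition 2 applies with $2\alpha$ in place of $\alpha$. That proof uses (9) only to bound $\int|u_\ell-u_{\ell-1}|^2\mu_{\ell-1}$. In case (b), we have $|u_\ell-u_{\ell-1}|^2\le2(1+s^{2\alpha})\epsilon_\ell^2/(3b_2)$ pointwise, so the required bound holds with $b_3=1$. $\square$

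Thus, for uniformly accurate forward models, the hypothesis (9) on the output of the algorithm can be dropped.

## 4 Conclusion

The cost bound of [1] for Bayesian inverse problems follows from two applications of inequality (7) and a geometric sum. The argument uses only the cost and convergence rate of SVGD, so it applies to any sampler satisfying Assumptions 1 and 2. As in [1], the analysis concerns the continuous-time mean-field method and takes the convergence rate as given. Finite particle systems would need a different argument, since their KL divergence from the posterior is infinite.
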